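# HindsightSHAP: What the Ground Truth Is Worth When Choosing Among Shapley Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

BestSHAP computes many estimates of the Shapley value from one sample, one per control variate, and returns the one whose expected error appears smallest. An observer holding the ground truth would return the one whose actual error is smallest. We determine how large this observer's advantage can be. Consider bounded games with $n$ players, at most $e^{Rn}$ candidates, and any subexponential budget $T\gg n$. Selecting by the exact expected error has competitive ratio $\rho_1$, and the best ratio of any algorithm with $T$ adaptive queries is $\rho_2$, where
$$j\log\rho_j-1+1/\rho_j=2R,\qquad j=1,2.$$
For small $R$, these ratios are $1+2\sqrt R$ and $1+2R$ to first order. Among rules that must return a candidate, the optimal ratio is $1+2(\sqrt2-1)\sqrt R+O(R)$. Simple rules attain both optima. The proofs rest on a Gaussian approximation of the errors of all bounded size-based control variates simultaneously, valid for every bounded game as soon as $T/n\to\infty$.

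## 1 Introduction

A cooperative game on the players $[n]$ assigns a value $u_S=U(S)$ to each coalition $S$. Its Shapley value (Shapley, 1953), widely used for feature and data attribution, is the vector
$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac1n\binom{n-1}{|S|}^{-1}(u_{S\cup\{i\}}-u_S).$$
In practice, $\boldsymbol\phi$ is estimated from $T$ sampled coalitions. Subtracting a function of $|S|$ from the sampled values leaves the target unchanged and can reduce the variance. BestSHAP (Anonymous, 2027) tries a family $\mathcal F$ of such control variates on one sample and selects among them by an estimate of their mean squared errors (MSEs).

The selection guarantee of BestSHAP concerns MSEs, whereas its experiments compare the selection score with the *realized* errors $\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|^2$. The two targets differ. The realized errors fluctuate on the same $1/T$ scale as their means, so a larger budget does not reconcile them. Moreover, every added candidate is another chance for a lucky estimate that a rule based on MSEs will miss. We therefore ask:

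> *How close can one come, without the ground truth, to the candidate that is actually the most accurate?*

**Our theoretical contributions.** The answer is governed by $R=\frac1n\log|\mathcal F|$. A control variate is a table with one entry per coalition size, so $R$ measures the amount of tuning per entry. The worst-case ratios to the error of the hindsight-best candidate are as follows.

| Rule | Ratio | As $R\to0$ |
|---|---|---|
| Select by exact MSE | $\rho_1(R)$ | $1+2\sqrt R+O(R)$ |
| Best selection rule | that of nearest selection | $1+2(\sqrt2-1)\sqrt R+O(R)$ |
| Best algorithm of any kind | $\rho_2(R)$ | $1+2R+O(R^2)$ |

With one binary choice per size, $R=\log2$, we have $\rho_1\approx9.8$ and $\rho_2\approx2.75$. BestSHAP itself asymptotically matches the hindsight-best candidate for every subexponential family. At any positive rate $R$, no algorithm does so in the worst case.

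## 2 Related Works

**Control variates for the Shapley value.** Li et al. (2026) introduced the sampling framework used here, with an adaptive constant control variate. Anonymous (2027) extended it to size-based control variates and bounded the probability of misordering two MSEs. Liu et al. (2026) give first-order MSE expansions at polynomial budgets for a broad class of estimators, and optimize the surrogate and the sampling law. These results control expected errors one estimator at a time. The hindsight-best error depends on the joint law of all the errors, which to our knowledge has not been analyzed.

Stratifying by size is well established (Kolpaczki et al., 2024; Li & Yu, 2024). We claim no novelty for the centered estimate below, only for its guarantee. Karchmer et al. (2025) study the different problem of verifying one attribution with additional evaluations.

**Rate–distortion theory.** Our analysis turns hindsight selection into lossy compression, with the candidates acting as a codebook. An unrestricted codebook of rate $R$ reduces the squared error of a Gaussian vector by the factor $e^{2R}$. Sparse regression codes built from wide Gaussian matrices attain this factor at sufficiently small distortion (Venkataramanan et al., 2014). Here the codebook is fixed before it passes through a *square* Gaussian matrix, which gives the smaller factor $\rho_2\sim e^{R+1/2}$ for large $R$.

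We borrow the tilting argument for random codebooks (Dembo & Kontoyiannis, 2002), a log-determinant formula (Verdú & Shamai, 1999), and chi-square union bounds over codebooks (as in Jalali & Maleki, 2016). The lower bounds use the van Trees method (Gill & Levit, 1995). The constant $2(\sqrt2-1)$ uses Gaussian interpolation and Talagrand's positivity principle (Panchenko, 2007).

## 3 Background

**Notation.** Let $d=n-1$ and $s=|S|$. The subsets $S_1,\dots,S_T$ are independent, and each is uniform given its size. The size $s\in[d]$ has probability
$$q_s=\frac1{\sqrt{Ds(n-s)}},$$
where the normalizing constant satisfies $D\to\pi^2$. With $p=s/n$, define
$$\mathbf y_S=\frac{\mathbf 1_S-p\mathbf 1}{\sqrt{np(1-p)}}.$$
This is a unit vector in $\mathbf 1^\perp$, a space that we identify with $\mathbb R^d$. Given $s$, it has mean zero and covariance $I/d$. The representation of Li et al. (2026) reads
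$$\boldsymbol\phi=\sqrt{nD}\,\mathbb E[u_S\mathbf y_S]+\mathbf c,\qquad \mathbf c=\frac{u_{[n]}-u_\emptyset}{n}\mathbf 1 .$$

Functions on $[d]$ carry the inner product $\langle f,g\rangle=\sum_sq_sf(s)g(s)$. We identify $g$ with $(\sqrt{q_s}\,g(s))_s\in\mathbb R^d$, but keep $\|g\|_\infty=\max_s|g(s)|$. The projection onto the span of $f$ is $\Pi_f$. Write
$$m(s)=\mathbb E[u_S\mid s],\qquad\sigma_s^2=\operatorname{Var}(u_S\mid s),\qquad\sigma^2=\sum_sq_s\sigma_s^2 .$$

**The candidates.** For $g:[d]\to\mathbb R$, let
$$\widehat{\boldsymbol\phi}[g]=\frac{\sqrt{nD}}T\sum_{t=1}^T\big(u_{S_t}-g(s_t)\big)\mathbf y_{S_t}+\mathbf c .$$
The candidates of BestSHAP are $\widehat{\boldsymbol\phi}^f=\widehat{\boldsymbol\phi}[\widehat\lambda_ff]$, where $\widehat\lambda_f=\sum_tu_{S_t}f(s_t)/(T\|f\|^2)$. BestSHAP maximizes $\widehat\beta_f=\widehat\lambda_f^2\|f\|^2$. We call the rule that maximizes the exact score $\beta_f=\|\Pi_fm\|^2$ the *ideal MSE rule*.

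**The benchmark.** Fix $R>0$, $Q>1$, and budgets $T=T_n$ with
$$T/n\to\infty,\qquad\log T=o(n).$$
An *instance* consists of a game with $|u_S|\le1$ and a nonempty family with $|\mathcal F|\le e^{Rn}$. As in BestSHAP, we require $Q_f:=\|f\|_\infty^2/\|f\|^2\le Q$ for every $f\in\mathcal F$. Limits are taken as $n\to\infty$ along arbitrary sequences of instances, so they are uniform over instances. Define
$$\ell(\mathbf x)=\frac T{nD}\|\mathbf x-\boldsymbol\phi\|^2,\qquad \mathrm{OPT}=\mathbb E\min_{f\in\mathcal F}\ell(\widehat{\boldsymbol\phi}^f).$$

An *algorithm* receives $\mathcal F$, $u_\emptyset$ and $u_{[n]}$, makes at most $T$ adaptive queries, and outputs any vector. A *selector* is an algorithm that queries $S_1,\dots,S_T$ and outputs one of the candidates. The *ratio* of a rule is the infimum of all $\rho$ for which its output satisfies $\mathbb E\ell\le\rho\cdot\mathrm{OPT}+o(1)$.

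## 4 Main Results

### 4.1 Theoretical Foundation

Define the normalized error and the sums by size,
$$\mathbf e(g)=\sqrt{\frac T{nD}}\big(\widehat{\boldsymbol\phi}[g]-\boldsymbol\phi\big),\qquad\mathbf v_s=\frac1{\sqrt T}\sum_{t:s_t=s}\mathbf y_{S_t}.$$
Then
$$\mathbf e(g)=\mathbf e(m)+\sum_s\big(m(s)-g(s)\big)\mathbf v_s.\tag{1}$$
Let $\tilde u_t$ be $u_{S_t}$ rounded to the nearest multiple of $1/n$, and let $\mathcal J$ consist of all the $s_t$, $\tilde u_t$ and $\mathbf v_s$.

The two terms in Eq. (1) come from the same subsets, and the game can make them dependent. Nevertheless, they behave like independent Gaussian objects.

**Theorem 1 (Gaussian Approximation).** *On an extension of the probability space, there are $\boldsymbol\gamma\in\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times d}$ with i.i.d. $N(0,1/d)$ entries such that $\boldsymbol\gamma$ is independent of $(\Gamma,\mathcal J)$ and*
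$$\mathbb E\sup_{\|g\|_\infty\le Q}\big\|\mathbf e(g)-\sigma\boldsymbol\gamma-\Gamma(m-g)\big\|^2\to0 .$$

Thus the game matters only through $m$ and $\sigma$. For a finite set $H\subset\mathbb R^d$ and $\nu\ge0$, put
$$\Phi_H(\nu)=\mathbb E\min_{h\in H}\|\sqrt\nu\,\boldsymbol\gamma+\Gamma h\|^2 .$$
The set relevant to an instance is $H=\{h_f:f\in\mathcal F\}$, where $h_f=m-\Pi_fm$. It lies in the unit ball. The observer gains by finding a candidate whose misfit $\Gamma h_f$ happens to be short or to cancel part of the noise $\sigma\boldsymbol\gamma$.

### 4.2 HindsightSHAP

**Algorithm 1 (HindsightSHAP).**

1. Let $\bar m(s)$ be the average sampled value of size $s$, or $0$ if that size was not sampled.
2. If any output is allowed, return the *centered estimate* $\widehat{\boldsymbol\phi}[\bar m]$.
3. If a candidate is required, use *nearest selection*: find the $f$ minimizing $\|\widehat{\boldsymbol\phi}^f-\widehat{\boldsymbol\phi}[\bar m]\|$, computing these distances from the rounded values $\tilde u_t$, and return $\widehat{\boldsymbol\phi}^f$.

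The centered estimate does not use $\mathcal F$. It needs $O(n)$ memory if the size counts are drawn first and the sizes are processed in turn.

**Proposition 1 (Expected Losses).** *We have $\mathrm{OPT}=\Phi_H(\sigma^2)+o(1)$. Up to $o(1)$, the expected losses of the ideal MSE rule, nearest selection and the centered estimate are, respectively,*
$$\sigma^2+\min_{h\in H}\|h\|^2,\qquad\sigma^2+\Phi_H(0),\qquad\sigma^2 .$$

Since $\Phi_H(0)\le\min_h\|h\|^2$, nearest selection is asymptotically at least as good as the ideal MSE rule on every instance.

For $j=1,2$, let $\rho_j>1$ be the unique solution of $j\log\rho-1+1/\rho=2R$.

**Theorem 2 (Selection by MSE).** *The ideal MSE rule has ratio $\rho_1$. The ratio of BestSHAP lies between $\rho_1$ and $(1+2\sqrt R+2R)\rho_1$.*

Letting $R\to0$ shows that BestSHAP has expected loss $\mathrm{OPT}+o(1)$ whenever $\log|\mathcal F|=o(n)$. This accounts for its use of one sample for fitting, selection and estimation.

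**Theorem 3 (Optimal Selection).** *Nearest selection has the smallest ratio among all selectors, for every $R$. As $R\to0$, this ratio is $1+2(\sqrt2-1)\sqrt R+O(R)$.*

**Theorem 4 (Value of the Ground Truth).** *The centered estimate has ratio $\rho_2$, and no algorithm has a smaller ratio.*

For small $R$, the obligation to return a candidate therefore raises the relative excess error from order $R$ to order $\sqrt R$.

## 5 Conclusion

When choosing among $e^{Rn}$ size-based control variates, the ground truth is worth exactly the factor $\rho_2(R)$ in the worst case, at every budget considered. A linear-memory estimate attains this factor. The results are asymptotic, and we report no experiments. We have not determined the rate of convergence for a fixed number of candidates, the exact ratio of BestSHAP within the interval of Theorem 2, or a closed form for the ratio in Theorem 3.

## A Missing Proofs

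### A.1 Known Results

**(F1) Transportation** (Marton, 1986). Let $P_0$ be a product measure on $n$ finite factors. Any law $P$ can be coupled with $P_0$ so that the expected number of differing factors is at most $\sqrt{n\,\mathrm{KL}(P\|P_0)/2}$.

**(F2) Normal coupling** (Rio, 2009; Bobkov, 2018). A sum of independent centered variables, each bounded by $\delta$ in absolute value, can be coupled with a centered Gaussian of the same variance with mean squared difference $O(\delta^2)$.

**(F3) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent random vectors $\Delta_s$, the variable
$$\sup_{\|\mathbf x\|\le1}\sum_s\big(|\langle\mathbf x,\Delta_s\rangle|-\mathbb E|\langle\mathbf x,\Delta_s\rangle|\big)$$
has $L^2$ norm at most $4(\sum_s\mathbb E\|\Delta_s\|^2)^{1/2}$.

**(F4) Chi-square tails.** For $0<\eta<1$ and $x>0$,
$$P(\chi_d^2\le\eta d)\le e^{-d(\eta-1-\log\eta)/2},\qquad P\big(\chi^2_d\ge(1+2\sqrt x+2x)d\big)\le e^{-dx}.$$

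**(F5) Square Gaussian matrices.** The operator norm $\|\Gamma\|$ has bounded moments and is at most $3$ with probability $1-o(1)$. For $\eta\in(0,1)$, put $\zeta=(1-\eta)/\eta^2$ and $M=(I+\zeta\Gamma\Gamma^\top)^{-1}$. By the Marchenko–Pastur law, in probability,
$$\frac{\operatorname{tr}M}d\to\eta,\qquad\frac{\operatorname{tr}M^2}d\to\frac\eta{2-\eta},\qquad-\frac{\log\det M}d\to V(\eta):=-2\log\eta-1+\eta .$$
The last two limits follow from the first by differentiating and integrating in $\zeta$.

**(F6) Positivity** (Panchenko, 2007, Theorem 1). For each $\epsilon>0$ there is a random function $\psi$ on the unit sphere with the following property. For any probability measure $P$ on the sphere, two independent draws from the measure proportional to $e^\psi P$ have inner product at most $-\epsilon$ with probability at most $\epsilon$, averaged over $\psi$. The function $\psi$ is a mixture of centered Gaussian processes whose variances are bounded in terms of $\epsilon$ alone.

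All losses in the Gaussian model are $O(\|\boldsymbol\gamma\|^2+\|\Gamma\|^2)$. Events of probability $o(1)$ therefore contribute $o(1)$ to their expectations.

### A.2 Proof of Theorem 1

Fix $\alpha\in(0,1/2)$ and an integer $B$. Call a size *central* if $\alpha\le s/n\le1-\alpha$. The other sizes have total probability $O(\sqrt\alpha)$. Write $r_t=u_{S_t}-m(s_t)$. The constants $C_\alpha$ depend only on $\alpha$.

**Lemma 1 (One Block).** *Let $S_1,\dots,S_B$ be independent uniform subsets of a central size $s$. Put $\mathbf k=\sum_t\mathbf 1_{S_t}$ and $\mathcal I=(\tilde u_1,\dots,\tilde u_B,\mathbf k)$. There is $\boldsymbol\gamma'\sim N(0,I/d)$ on $\mathbf 1^\perp$, independent of $\mathcal I$, such that*
$$\mathbb E\Big\|B^{-1/2}\sum_tr_t\mathbf y_{S_t}-\sigma_s\boldsymbol\gamma'\Big\|^2\le C_\alpha B^{-1/2}+o(1),$$
*uniformly in the game and in $s$.*

*Proof.* Let $X\in\{0,1\}^{n\times B}$ be the membership matrix, whose row sums are $\mathbf k$. Put $a_t=\tilde u_t-m(s)$, so that $|a_t|\le2$, and define
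$$Y(X)_i=\frac{\sum_ta_t(X_{it}-p)}{\sqrt{Bnp(1-p)}} .$$
The vector $Y(X)$ is within $\sqrt B/n$ of the normalized sum in the statement. We modify $X$ while keeping the $a_t$ fixed.

*Step 1: making the rows independent.* Let $P_0$ be the law of an i.i.d. Bernoulli$(p)$ matrix. The law of $X$ is $P_0$ conditioned on all column sums being $s$. This event has probability at least $(n+1)^{-B}$, because $s$ is the mode of $\mathrm{Bin}(n,p)$. Hence $\mathrm{KL}(X\|P_0)\le B\log(n+1)$.

Conditioning on the rounded values adds, on average, at most their entropy, which is at most $B\log(2n+1)$. The chain rule then gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal I)\,\|\,P_0(\cdot\mid\mathbf k)\big)\le2B\log(2n+1).$$
Under $P_0(\cdot\mid\mathbf k)$, the rows are independent and uniform given their sums. By (F1), there is $X'$ with this law given $\mathcal I$ that differs from $X$ in at most $\sqrt{nB\log(2n+1)}$ rows on average. Each such row contributes at most $C_\alpha B/n$ to $\|Y(X)-Y(X')\|^2$. The expectation of this squared norm is thus $o(1)$.

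*Step 2: making the entries independent.* Draw fresh independent $k_i'\sim\mathrm{Bin}(B,p)$. In row $i$ of $X'$, flip $j_i=|k_i-k_i'|$ uniformly chosen ones, or zeros, to make the sum $k_i'$. Given $\mathcal I$, the resulting matrix $X''$ has law $P_0$.

Given $\mathcal I$ and $k_i'$, the flipped positions form a uniform $j_i$-subset of $[B]$. The sum of the $a_t$ over them has second moment at most $4j_i+j_i^2\bar a^2$, where $\bar a=B^{-1}\sum_ta_t$. Both $k_i$ and $k_i'$ are binomial, so $\mathbb Ej_i^4=O(B^2)$. The $r_t$ are independent, centered and bounded, so $\mathbb E\bar a^4=O(B^{-2}+n^{-4})$. By Cauchy–Schwarz,
$$\mathbb E\|Y(X')-Y(X'')\|^2\le C_\alpha B^{-1/2}+o(1).$$

*Step 3: passing to a Gaussian.* Given $\mathcal I$, the coordinates of $\sqrt n\,Y(X'')$ are independent. Each is a sum of independent centered terms bounded by $C_\alpha/\sqrt B$, with total variance $\widehat\sigma^2=B^{-1}\sum_ta_t^2$. By (F2), there is $\boldsymbol\xi$ with law $N(0,I_n)$ given $\mathcal I$ such that
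$$\mathbb E\|Y(X'')-\widehat\sigma\boldsymbol\xi/\sqrt n\|^2\le C_\alpha/B .$$
Moreover, $\mathbb E(\widehat\sigma-\sigma_s)^2\le\mathbb E|\widehat\sigma^2-\sigma_s^2|=O(B^{-1/2}+1/n)$. Let $\boldsymbol\gamma'$ be the projection of $\boldsymbol\xi/\sqrt d$ onto $\mathbf 1^\perp$. It differs from $\boldsymbol\xi/\sqrt n$ by $O(1/n)$ in mean square. ∎

**Construction of $\boldsymbol\gamma$.** Condition on $\mathbf s=(s_1,\dots,s_T)$. Split the samples of each central size into blocks of $B$, and apply Lemma 1 independently to each block $b$. The remaining indices form a set $\mathcal L$ with $\mathbb E|\mathcal L|/T\le nB/T+O(\sqrt\alpha)$. Give each of them a fresh $\boldsymbol\gamma_t\sim N(0,I/d)$, and put
$$\mathbf G=T^{-1/2}\Big(\sum_b\sqrt B\,\sigma_{s_b}\boldsymbol\gamma'_b+\sum_{t\in\mathcal L}\sigma_{s_t}\boldsymbol\gamma_t\Big).$$

Given $\mathbf s$, all the $\mathcal I_b$, and the subsets indexed by $\mathcal L$, this vector has law $N(0,\bar\sigma^2I/d)$ with $\bar\sigma^2=T^{-1}\sum_t\sigma_{s_t}^2$. Those data determine $\mathcal J$. Hence $\boldsymbol\gamma=\mathbf G/\bar\sigma$, drawn afresh if $\bar\sigma=0$, is independent of $\mathcal J$. Also $\mathbb E(\bar\sigma-\sigma)^2\le T^{-1/2}$.

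Given $\mathbf s$, the vector $\mathbf e(m)-\mathbb E[\mathbf e(m)\mid\mathbf s]-\mathbf G$ is a sum of independent centered coupling errors. Centering does not increase second moments, so its mean square is at most
$$C_\alpha B^{-1/2}+2\,\mathbb E|\mathcal L|/T+o(1).$$
Since $\mathbf y_S$ has conditional covariance $I/d$, Cauchy–Schwarz gives $\|\mathbb E[r_t\mathbf y_{S_t}\mid s_t]\|^2\le1/d$. Independence of the $s_t$ then gives $\mathbb E\|\mathbb E[\mathbf e(m)\mid\mathbf s]\|^2\le1/d$. Altogether,
$$\mathbb E\|\mathbf e(m)-\sigma\boldsymbol\gamma\|^2\le C_\alpha B^{-1/2}+O(\sqrt\alpha)+o(1).\tag{2}$$

**Construction of $\Gamma$.** Condition on $\mathbf s$ again, and let $N_s$ count the samples of size $s$. Suppose that $s$ is central and $N_s\ge1$. Adding or removing uniformly chosen players to reach an independent $\mathrm{Bin}(n,p)$ size couples each $\mathbf 1_{S_t}$ with an i.i.d. Bernoulli$(p)$ vector. The differences are independent and centered, with mean square at most $\sqrt n$. Applying (F2) coordinatewise and projecting as in Step 3 gives $\Gamma_s\sim N(0,I/d)$ with
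$$\mathbb E\big[\|\sqrt{T/N_s}\,\mathbf v_s-\Gamma_s\|^2\mid\mathbf s\big]\le C_\alpha(n^{-1/2}+1/N_s).$$

Both marginals are invariant under permutations of the players, so by averaging we may take the coupling to be invariant too. For the other sizes, take $\Gamma_s$ independent of $\mathbf v_s$. Generate each column $\Gamma_s$ from its conditional law given $(N_s,\mathbf v_s)$, using fresh randomness. Then $\Gamma$ has the required law, and $(\Gamma,\mathcal J)$ is independent of $\boldsymbol\gamma$.

Let $\Delta_s=\mathbf v_s-\sqrt{q_s}\,\Gamma_s$ and $\delta_s=\mathbb E[\|\Delta_s\|^2\mid\mathbf s]$. Since $\mathbb E(\sqrt{N_s/T}-\sqrt{q_s})^2\le1/T$,
$$\mathbb E\sum_s\delta_s\le C_\alpha(n^{-1/2}+n/T)+O(\sqrt\alpha).\tag{3}$$
Given $\mathbf s$, the $\Delta_s$ are independent. Permutation invariance forces their second-moment matrices on $\mathbf 1^\perp$ to be $\delta_sI/d$. For every unit vector $\mathbf x$, it follows that $\sum_s\mathbb E[|\langle\mathbf x,\Delta_s\rangle|\mid\mathbf s]\le(\sum_s\delta_s)^{1/2}$. By (F3),
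$$\mathbb E\sup_{\|a\|_\infty\le1}\Big\|\sum_sa(s)\Delta_s\Big\|^2=\mathbb E\sup_{\|\mathbf x\|\le1}\Big(\sum_s|\langle\mathbf x,\Delta_s\rangle|\Big)^2\le25\,\mathbb E\sum_s\delta_s .\tag{4}$$

Combine Eqs. (1)–(4), using $\|m-g\|_\infty\le Q+1$. The limiting error is arbitrarily small if we first choose $\alpha$ small and then $B$ large. A diagonal choice of $\alpha$ and $B$ completes the proof. ∎

### A.3 Proof of Proposition 1

Put $\widehat m(s)=(Tq_s)^{-1}\sum_{t:s_t=s}u_{S_t}$. Then $\widehat\lambda_ff=\Pi_f\widehat m$ and $\|\widehat\lambda_ff\|_\infty\le Q$. Also $\|\bar m\|_\infty\le1$, and
$$\mathbb E\|\widehat m-m\|^2\le\frac dT,\qquad\mathbb E\|\bar m-m\|^2\le\sum_sq_s\,\mathbb E\frac2{N_s+1}\le\frac{2d}T .$$
Thus $\max_f\|\widehat\lambda_ff-\Pi_fm\|$ and $\|\bar m-m\|$ are bounded and tend to zero in probability. In particular,
$$\max_f|\widehat\beta_f-\beta_f|\to0\quad\text{in probability}.\tag{5}$$
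Theorem 1 and (F5) now give
$$\mathbb E\max_f\|\mathbf e(\widehat\lambda_ff)-\sigma\boldsymbol\gamma-\Gamma h_f\|^2\to0,\qquad\mathbb E\|\mathbf e(\bar m)-\sigma\boldsymbol\gamma\|^2\to0 .\tag{6}$$
Since $\beta_f=\|m\|^2-\|h_f\|^2$, this proves every claim except the one on nearest selection.

Rounding moves $\bar m$ and $\widehat\lambda_ff$ by at most $Q/n$ in sup norm and preserves their bounds. The normalized distances in Algorithm 1 therefore equal $\|\Gamma h_f\|$, up to an error whose maximum over $f$ vanishes in $L^2$. So the selected $F$ satisfies $\mathbb E\|\Gamma h_F\|^2=\Phi_H(0)+o(1)$. By Eq. (1), $F$ is a function of $\mathcal J$. Hence $\mathbb E\langle\boldsymbol\gamma,\Gamma h_F\rangle=0$, and Eq. (6) gives the claim. ∎

### A.4 Limits on the Gain from Hindsight

For $w\sim N(0,\omega I/d)$ and fixed $\mathbf e$ and $\Gamma$, completing the square gives, in the notation of (F5),
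$$\mathbb E_w\exp\Big(-\frac{d\zeta}{2\omega}\big(\|\mathbf e+\Gamma w\|^2-\mathbf e^\top M\mathbf e\big)\Big)=(\det M)^{1/2}.\tag{7}$$

**Lemma 2.** *Let $H$ lie in the unit ball, with $|H|\le e^{Rn}$, and let $\nu\in[0,1]$. Then:*

*(a) $\nu+\min_h\|h\|^2\le\rho_1\Phi_H(\nu)+o(1)$.*

*(b) $\nu\le\rho_2\Phi_H(\nu)+o(1)$.*

*(c) For sufficiently small $R$ and an absolute constant $C$,*
$$\nu+\Phi_H(0)\le\big(1+2(\sqrt2-1)\sqrt R+CR\big)\Phi_H(\nu)+o(1).$$

*Proof of (a).* Each $\|\sqrt\nu\boldsymbol\gamma+\Gamma h\|^2$ has the law of $(\nu+\|h\|^2)\chi_d^2/d$. Apply (F4) and a union bound with any $\eta<1/\rho_1$.

*Proof of (b).* Fix $\eta<1/\rho_2$, so that $V(\eta)>2R$, and choose $R'\in(R,V(\eta)/2)$. Put $\mathbf e=\sqrt\nu\boldsymbol\gamma$. By (F5), the event
$$E=\{\|\Gamma\|\le3,\ \det M\le e^{-2R'd}\}$$
has probability $1-o(1)$, and $\mathbf e^\top M\mathbf e-\nu\eta\to0$ in probability. We claim that, for each $h\in H$,
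$$P\Big(E,\ \|\mathbf e+\Gamma h\|\le\sqrt{\mathbf e^\top M\mathbf e}-3d^{-1/4}\Big)\le2e^{-R'd}.\tag{8}$$

For $h=0$ the event is empty, since $M\preceq I$. Otherwise, rotating $\Gamma$ on the right preserves its law and leaves $E$ and $M$ unchanged. We may therefore replace $h$ by a uniform vector $h'$ of the same length. Multiplying $h'$ by an independent $\sqrt{\chi_d^2/d}$ gives a Gaussian vector $w$. Given $h'$, it lies within $d^{-1/4}$ of $h'$ with probability at least $1/2$ for large $d$.

The probability in Eq. (8) is thus at most $2P(E,\ \|\mathbf e+\Gamma w\|^2\le\mathbf e^\top M\mathbf e)$. Markov's inequality and Eq. (7) prove the claim. A union bound gives $\Phi_H(\nu)\ge\nu\eta-o(1)$, and we let $\eta\uparrow1/\rho_2$.

*Proof of (c).* We first reduce to a sphere. Fix $\delta>0$ and move each $h$ by at most $\delta$ so that its norm is a positive multiple of $\delta$. This changes $\Phi_H$ by $O(\delta)$ and splits $H$ into boundedly many shells $H_j$.

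By Gaussian concentration, the minimum distance over a shell has variance $O(1/d)$. Hence $\Phi_H(\nu)=\min_j\Phi_{H_j}(\nu)+o(1)$, while $\Phi_H(0)\le\Phi_{H_j}(0)$ for every $j$. It suffices to treat one shell and then let $\delta\to0$. By homogeneity, we may assume that all $h$ have $\|h\|^2=\tau$, with $\tau$ bounded away from zero and $\nu+\tau=1$.

For $t\in[0,\nu]$, put $\mathbf x_h=\sqrt t\,\boldsymbol\gamma+\Gamma h$ and
$$F(t)=-\frac2d\,\mathbb E\log\sum_{h\in H}\exp\Big(-\frac d2\|\mathbf x_h\|^2+\psi(h/\sqrt\tau)\Big).$$
Here $\psi$ comes from (F6) and is independent of $(\boldsymbol\gamma,\Gamma)$. We let its parameter $\epsilon$ tend to zero so slowly that $\mathbb E\max_h|\psi(h/\sqrt\tau)|=o(d)$. Then
$$|F(t)-\Phi_H(t)|\le2R+o(1).\tag{9}$$

Let $h^1,h^2$ be independent draws with probabilities proportional to the summands, and let $\mathbf x^j=\mathbf x_{h^j}$. Expectations now include these draws. Define
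$$\kappa(t)=\tfrac12\mathbb E\|\mathbf x^1-\mathbf x^2\|^2,\qquad c=t+\tau,\qquad c_{12}=t+\langle h^1,h^2\rangle .$$
Gaussian integration by parts in $\boldsymbol\gamma$ gives
$$F'(t)=t^{-1/2}\,\mathbb E\langle\boldsymbol\gamma,\mathbf x^1\rangle=1-\kappa(t).\tag{10}$$
Integration by parts in both $\boldsymbol\gamma$ and $\Gamma$ gives $\mathbb E\|\mathbf x^1\|^2=c-\mathbb E[c\|\mathbf x^1\|^2-c_{12}\langle\mathbf x^1,\mathbf x^2\rangle]$. Since $c-c_{12}=\frac12\|h^1-h^2\|^2$, this is equivalent to
$$c-\mathbb E\|\mathbf x^1\|^2=c\,\kappa(t)+\tfrac12\mathbb E\big[\|h^1-h^2\|^2\langle\mathbf x^1,\mathbf x^2\rangle\big].\tag{11}$$

We first bound the right side from below. By (F4), with probability $1-o(1)$ the matrix $[\boldsymbol\gamma,\Gamma]$ preserves the squared norms of all the vectors $(\sqrt t,h)\pm(\sqrt t,h')$, for $h,h'\in H$, within a factor $1+O(\sqrt R)$. On this event,
$$\langle\mathbf x^1,\mathbf x^2\rangle\ge c_{12}-O(\sqrt R)\,c,\qquad\|h^1-h^2\|^2=(1+O(\sqrt R))\|\mathbf x^1-\mathbf x^2\|^2 .$$
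By (F6), $c_{12}\ge t-\epsilon$ with probability at least $1-\epsilon$. The right side of Eq. (11) is therefore at least
$$(1-O(\sqrt R))(\tau+2t)\kappa(t)-o(1).$$

For the left side, the Laplace transform of a noncentral chi-square variable gives, for $\lambda>0$,
$$\log\mathbb E_\Gamma\exp\big(\lambda(t\|\boldsymbol\gamma\|^2+\tau-\|\mathbf x_h\|^2)\big)\le\lambda^2\tau(\tau+2t\|\boldsymbol\gamma\|^2)/d .$$
The usual maximal inequality, followed by Jensen's inequality over $\boldsymbol\gamma$, yields
$$c-\mathbb E\|\mathbf x^1\|^2\le c-\Phi_H(t)\le2\sqrt{R\tau(\tau+2t)}+o(1).$$

Thus $\kappa(t)\le2\sqrt{R\tau/(\tau+2t)}+O(R)+o(1)$, uniformly in $t$. Integrating and using Eqs. (9) and (10),
$$\nu+\Phi_H(0)-\Phi_H(\nu)\le2\sqrt R\big(\sqrt{\tau(\tau+2\nu)}-\tau\big)+O(R)+o(1).$$
The bracket equals $\sqrt{1-\nu^2}+\nu-1\le\sqrt2-1$. Finally, part (a) gives $\Phi_H(\nu)\ge1-O(\sqrt R)-o(1)$, which turns this additive bound into (c). ∎

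### A.5 Hard Families and Hard Games

**Lemma 3 (Codebooks).** *Let $\eta\in(0,1)$, $a\in(0,1]$ and $b=1-a$. Put $\nu=(2-\eta)b$ and $\tau=a+b(1-\eta)^2/\eta$, and suppose that*
$$2R>\log(\tau/a)-\log\eta-1+\eta .\tag{12}$$
*For every $\delta>0$ there is a constant $L$ with the following property. For large $n$, some set $W$ of at most $e^{Rn}-1$ functions satisfies $\Phi_W(\nu)\le\eta+\delta$, and each $w\in W$ satisfies*
$$\|w\|_\infty\le L,\qquad\langle w,1\rangle=0,\qquad\big|\|w\|^2-\tau\big|\le\delta .$$

*Proof.* Put $\mathbf e=\sqrt\nu\boldsymbol\gamma$ and $\omega=a/\eta$. Given $(\mathbf e,\Gamma)$, consider the tilted law behind Eq. (7),
$$P_1=N\Big(w_0,\ \frac\omega d(I+\zeta\Gamma^\top\Gamma)^{-1}\Big),\qquad w_0=-\zeta\Gamma^\top M\mathbf e .$$
We have $\mathbf e+\Gamma w_0=M\mathbf e$ and $\|w_0\|^2=\zeta\,\mathbf e^\top(M-M^2)\mathbf e$. By (F5) and the concentration of Gaussian quadratic forms, a draw $w\sim P_1$ satisfies, in probability,
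$$\|w\|^2\to\nu\zeta\Big(\eta-\frac\eta{2-\eta}\Big)+\omega\eta=\tau,\qquad\|\mathbf e+\Gamma w\|^2\to\frac{\nu\eta}{2-\eta}+\frac{\omega(1-\eta)}\zeta=\eta .$$

At a typical such $w$, the density of $P_1$ is $(2\pi e\omega/d)^{-d/2}e^{dV(\eta)/2+o(d)}$. The density of $N(0,\tau I/d)$ there is $(2\pi e\tau/d)^{-d/2}e^{o(d)}$. We change measure and rescale $w$ to length $\sqrt\tau$, which moves it by $o(1)$. It follows that, for $(\mathbf e,\Gamma)$ outside an event of probability $o(1)$, a uniform point of that sphere has $\|\mathbf e+\Gamma w\|^2\le\eta+o(1)$ with probability at least
$$\exp\Big(-\frac d2\big(\log(\tau/\omega)+V(\eta)+o(1)\big)\Big).$$
The quantity $\log(\tau/\omega)+V(\eta)$ is the right side of Eq. (12). Hence the best of $\lfloor e^{Rn}\rfloor-1$ independent uniform points achieves $\eta+o(1)$ with probability $1-o(1)$.

The best point is itself uniform on the sphere, because rotating all the points and counter-rotating $\Gamma$ preserves their joint law. Fix $\delta'>0$. Clip the Euclidean coordinates of every point at $\pm L'/\sqrt d$, and then subtract its mean $\langle w,1\rangle$. Since $q_s=\Omega(1/n)$, the resulting functions have sup norm $O(L')$.

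For large $L'$, this operation moves a uniform point by at most $\delta'$ with probability $1-o(1)$. Discard the points that move farther. The best point survives with probability $1-o(1)$, and its loss is then at most $\eta+O(\delta')+o(1)$. By averaging, some deterministic codebook has the same property. Taking $\delta'$ small finishes the proof. ∎

**Lemma 4 (Hard Games).** *Let $\|m_0\|_\infty\le1/2$ and $0\le\sigma_0\le1/2$. For a family $\mathcal F$ as in Section 3, put $H_0=\{m_0-\Pi_fm_0:f\in\mathcal F\}$. There is a random game with $|u_S|\le1$ such that, on average over the game:*

*(a) $\mathrm{OPT}=\Phi_{H_0}(\sigma_0^2)+o(1)$;*

*(b) every algorithm has expected loss at least $\sigma_0^2-o(1)$;*

*(c) every selector has expected loss at least $\sigma_0^2+\Phi_{H_0}(0)-o(1)$.*

*Proof.* Call a size *large* if $\binom ns\ge T$. Since $\binom ns\ge2^{\min(s,n-s)}$ and $\log T=o(n)$, the large sizes have total probability $q_+=1-o(1)$.

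Put $\omega=\sqrt{n/T}$ and draw $\boldsymbol\theta\sim N(0,\omega I_d)$. Given $\boldsymbol\theta$, draw independent signs $\varepsilon_S$ with mean $\sin\langle\boldsymbol\theta,\mathbf y_S\rangle$ for the subsets of large size. Put $\varepsilon_S=0$ for the other subsets. Set
$$u_S=m_0(s)+\sigma_0\varepsilon_S,\qquad u_\emptyset=u_{[n]}=0 .$$

(a) The average of the signs of a large size has second moment at most $\omega+1/T$. Hence $\|m-m_0\|+|\sigma-\sigma_0|\to0$ in probability. Each $h_f$ differs from its counterpart in $H_0$ by at most $\|m-m_0\|$, so Proposition 1 proves the claim.

(b) Let $\boldsymbol\mu=\boldsymbol\phi/\sqrt{nD}=\sigma_0\mathbb E_S[\varepsilon_S\mathbf y_S]$ and $\bar{\boldsymbol\mu}(\boldsymbol\theta)=\mathbb E[\boldsymbol\mu\mid\boldsymbol\theta]$. A subset of large size has sampling probability at most $q_s/T$. Using this and $\|\mathbf y_S\|=1$, we obtain
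$$T\,\mathbb E\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|^2\le\max_sq_s=o(1),\qquad\mathbb E\operatorname{div}\bar{\boldsymbol\mu}=\sigma_0q_+e^{-\omega/2}.$$

Fix the internal randomness of the algorithm. Let $\mathbf Z$ be the gradient in $\boldsymbol\theta$ of the log joint density of $\boldsymbol\theta$ and the transcript. Each new query of large size adds to $\mathbf Z$ the martingale increment
$$\frac{\varepsilon_S\cos\langle\boldsymbol\theta,\mathbf y_S\rangle}{1+\varepsilon_S\sin\langle\boldsymbol\theta,\mathbf y_S\rangle}\,\mathbf y_S,$$
whose conditional mean square is $1$. Other queries add nothing. Including the prior, $\mathbb E\|\mathbf Z\|^2\le T+d/\omega=(1+o(1))T$.

For any estimate $\widehat{\boldsymbol\mu}$, integration by parts gives $\mathbb E\langle\widehat{\boldsymbol\mu}-\bar{\boldsymbol\mu},\mathbf Z\rangle=\mathbb E\operatorname{div}\bar{\boldsymbol\mu}$. By Cauchy–Schwarz, $T\,\mathbb E\|\widehat{\boldsymbol\mu}-\bar{\boldsymbol\mu}\|^2\ge\sigma_0^2-o(1)$. The triangle inequality in $L^2$ proves (b).

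(c) Write the normalized error of the selector as $\mathbf e(\bar m)+\mathbf w$. By Eq. (6),
$$\mathbb E\|\mathbf e(\bar m)\|^2=\sigma_0^2+o(1),\qquad\Phi_{H_0}(0)-o(1)\le\mathbb E\|\mathbf w\|^2=O(1).$$
The vector $\mathbf w$ is observable. For each fixed $\lambda>0$, the vector $\mathbf e(\bar m)+\lambda\mathbf w$ is therefore the normalized error of an algorithm. Part (b) gives
$$2\,\mathbb E\langle\mathbf e(\bar m),\mathbf w\rangle\ge-\lambda\,\mathbb E\|\mathbf w\|^2-o(1).$$
Let $\lambda\to0$ and expand $\mathbb E\|\mathbf e(\bar m)+\mathbf w\|^2$. ∎

### A.6 Proofs of Theorems 2–4

**Upper bounds.** Proposition 1 and parts (a), (c) and (b) of Lemma 2 give the upper bounds for the ideal MSE rule, nearest selection and the centered estimate, respectively.

By Eq. (5), the choice $F$ of BestSHAP satisfies $\|h_F\|^2-\min_h\|h\|^2\to0$ in probability. Eq. (6), the upper tail in (F4), and a union bound over $H$ bound its expected loss by
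$$(1+2\sqrt R+2R)\big(\sigma^2+\min_h\|h\|^2\big)+o(1).$$
Now apply Lemma 2(a).

**Optimality of nearest selection.** Suppose that some selector satisfies $\mathbb E\ell\le\rho\cdot\mathrm{OPT}+o(1)$. The $o(1)$ is uniform over instances, so the inequality can be averaged over random games. Given any instance, apply Lemma 4 with the same family, $m_0=m/2$ and $\sigma_0=\sigma/2$. By homogeneity,
$$\sigma^2+\Phi_H(0)\le\rho\,\Phi_H(\sigma^2)+o(1).$$
By Proposition 1, nearest selection has ratio at most $\rho$.

**Lower bounds.** Take $W$ from Lemma 3 and a small constant $\epsilon>0$. Set
$$m_0\equiv\tfrac12,\qquad\sigma_0=\epsilon\sqrt\nu,\qquad\mathcal F=\{\tfrac12-\epsilon w:w\in W\}.$$
For $f=\frac12-\epsilon w$, we have $\|f\|\ge1/2$, so $Q_f\le(1+2\epsilon L)^2\le Q$ when $\epsilon$ is small. Moreover,
$$m_0-\Pi_fm_0=\epsilon(w-\Pi_fw),\qquad\|\Pi_fw\|\le2\epsilon\|w\|^2 .$$
Up to errors $\epsilon^2O(\delta+\epsilon)+o(1)$, Lemmas 3 and 2(a) therefore give
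$$\Phi_{H_0}(\sigma_0^2)\le\epsilon^2\eta,\qquad\min_{h\in H_0}\|h\|^2=\epsilon^2\tau,\qquad\Phi_{H_0}(0)\ge\epsilon^2\tau/\rho_1 .$$
In each case below, we let $n\to\infty$, then $\epsilon\to0$, and then $\delta\to0$.

*Theorem 2.* Take $a=1$, so that $\nu=0$ and $\tau=1$, and use the game $U\equiv1/2$. Eq. (12) holds for every $\eta>1/\rho_1$. By Proposition 1, the ideal MSE rule has ratio at least $1/\eta$.

For BestSHAP, add the word $(1-2\delta)w$ to $W$, for one $w\in W$. For small $\delta$ and $\epsilon\ll\delta$, its score exceeds all the others by at least $\epsilon^2\delta/2$. By Eq. (5), BestSHAP selects it with probability $1-o(1)$. Its expected loss is then $\epsilon^2(1-O(\delta+\epsilon))+o(1)$, so its ratio is also at least $1/\eta$. Let $\eta\downarrow1/\rho_1$.

*Theorem 3.* Take $b=1/\sqrt2$. The right side of Eq. (12) is $\frac12(\sqrt2+1)^2(1-\eta)^2+O((1-\eta)^3)$, so we may choose $1-\eta=2(\sqrt2-1)\sqrt R-O(R)$. By parts (a) and (c) of Lemma 4, every selector has ratio at least
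$$\frac{\nu+\tau/\rho_1}\eta=1+(1+b)(1-\eta)-2a\sqrt R+O(R)=1+2(\sqrt2-1)\sqrt R+O(R).$$

*Theorem 4.* Take $b=1/(2-\eta)$, so that $\nu=1$ and $\tau=a/\eta$. Eq. (12) becomes $2R>V(\eta)$, which holds for every $\eta>1/\rho_2$. By parts (a) and (b) of Lemma 4, every algorithm has ratio at least $1/\eta$. Let $\eta\downarrow1/\rho_2$. ∎
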